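\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{titlesec}
\usepackage{times}
\titleformat{\section}{\bfseries\centering}{\thesection.}{0.5em}{}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\vertiii}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1
  \right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}

\begin{document}

\title{A Short Proof of the Network Recovery Theorem for High-Dimensional Additive Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
GRADE estimates the regulatory network of a system of additive ordinary differential equations by running a group lasso on integrated basis functions. The main theorem of Chen, Shojaie, and Witten states that it finds the true network with probability tending to one, given Gaussian errors and assumptions on smoothness, sparsity, eigenvalues, irrepresentability, and signal strength. We give a short, self-contained proof. One linear-algebraic inequality, applied twice, excludes both false and missed edges, and one Gaussian moment bound controls all of the randomness. The argument yields a finite-sample guarantee and allows the smallest eigenvalue to decrease as the basis grows, which we show that it must. If an intercept is fitted, it has to be counted among the regressors in the assumptions. The original proof leaves the intercept out, and ours applies with or without it.
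\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

Interactions among genes, neurons, or species are often described by ordinary differential equations (ODEs). When the variables are many and the equations are unknown, a convenient model is the additive system
\begin{equation}\label{eq:ode}
(X_j^*)'(t)=\mu_j+\sum_{k=1}^p f_{jk}^*\big(X_k^*(t)\big),\qquad t\in[0,1],\quad j=1,\ldots,p.
\end{equation}
The data are noisy values of the trajectories on an even grid,
\begin{equation}\label{eq:data}
Y_{ij}=X_j^*(t_i)+\epsilon_{ij},\qquad t_i=\frac{i-1}{n-1},\quad i=1,\ldots,n,
\end{equation}
where $n\ge2$ and $p$ may be far larger than $n$. The aim is to find the set of regulators $S_j=\{k:f_{jk}^*\neq0\}$ of every variable.

For this purpose \citet{chen2017} introduced Graph Reconstruction via Additive Differential Equations (GRADE). Their main result, Theorem~2 of that paper, says that GRADE recovers all of the sets $S_j$ with probability tending to one, under assumptions that we recall in Section~\ref{sec:theory}. The difficulty is that the regressors are themselves estimated, and from the same data as the responses.

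Here we derive that result from two elementary lemmas. We keep the tuning parameters, the growth of the dimension and the sparsity, and the numerical constants in the assumptions. The original proof treats GRADE without its intercept. Ours covers that version under the same assumptions, and covers the version with an intercept when the constant function is included in the eigenvalue and irrepresentability assumptions.

Section~\ref{sec:review} describes earlier proofs, and Section~\ref{sec:approach} presents the estimator and the idea of the new one. The results are stated in Section~\ref{sec:theory} and discussed in Section~\ref{sec:discussion}. The entire proof is in Appendix~\ref{app:proofs}. Appendix~\ref{app:examples} contains two examples concerning the assumptions, and the proof does not depend on it.

\section{LITERATURE REVIEW}\label{sec:review}

\subsection{Notation}

We write $\|\cdot\|_2$ for the Euclidean norm and its operator norm, and $\vertiii{\cdot}$ for the norm of $L^2[0,1]$. The extreme eigenvalues of a symmetric matrix are $\Lambda_{\min}$ and $\Lambda_{\max}$. Vectors and matrices are divided into blocks indexed by $0,\ldots,p$. A set used as a subscript selects blocks, and $\|v\|_{2,1}=\sum_k\|v_k\|_2$. Finally, $S_j^0=\{0\}\cup S_j$ and $s=\max_j|S_j|$. Assumption~\ref{as:signal} below presupposes $s\ge1$, but individual sets $S_j$ may be empty.

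\subsection{Selection consistency in ODE models}

\citet{henderson2014} and \citet{wu2014} fit \eqref{eq:ode} to estimated derivatives. GRADE fits the integrated equation instead, following \citet{dattner2015}. It has since been extended to reproducing kernel models by \citet{dai2022}, and supplemented with a thresholding step by \citet{niranda2026}.

The proof of \citet{chen2017} uses the primal-dual witness method \citep{wainwright2009,ravikumar2009}, together with a deviation condition from \citet{loh2012}. It solves a problem restricted to the true support, builds a dual vector, and checks strict dual feasibility under four conditions on the sample. A theorem of \citet{roth2008} then transfers the conclusion to other minimizers. The four conditions are verified through a concentration theorem for the smoother and four technical lemmas, one of which perturbs an inverse Gram matrix in two stages. \citet[Theorem~5]{dai2022} also use a primal-dual witness for their estimator. We know of no earlier simplification of the proof for GRADE.

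\subsection{Direct arguments for the lasso}

For the ordinary lasso with a known design, there are direct ways to show that every minimizer avoids the inactive variables. \citet[Lemma~6]{tropp2006} compares objective values around a restricted minimizer. \citet[Lemma~6.2]{vandegeer2009} eliminate the active coordinates from the optimality conditions and use the positivity of a Schur complement. The projection step below is a primal, groupwise form of their idea. Our bounds on the bias and variance of the smoother are the standard ones \citep[Section~1.6]{tsybakov2009}, and we include their derivation. Jensen's inequality for exponential moments and summation by parts are classical devices as well. Our contribution is to combine these ideas so that the intermediate results listed above are no longer needed.

\section{PROPOSED APPROACH}\label{sec:approach}

GRADE begins with local polynomial regression of degree $\ell=\lfloor\beta_1\rfloor$, with kernel $K$ and bandwidth $h$, where $\beta_1$ is the smoothness of the trajectories. With $U(z)=(1,z,\ldots,z^\ell/\ell!)^\T$ and $z_i=(t_i-t)/h$, the smoother is $\hat X_j(t)=\sum_iW_i(t)Y_{ij}$, where
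\begin{equation}\label{eq:weights}
W_i(t)=\frac{1}{nh}U(0)^\T H_t^{-1}U(z_i)K(z_i),\qquad
H_t=\frac1{nh}\sum_{i=1}^nU(z_i)U(z_i)^\T K(z_i).
\end{equation}
Given a basis $\psi=(\psi_1,\ldots,\psi_M)^\T$, set
\[
\Psi_k(t)=\int_0^t\psi\big(X_k^*(u)\big)\,du,\qquad
\hat\Psi_k(t)=\int_0^t\psi\big(\hat X_k(u)\big)\,du,\qquad k=1,\ldots,p,
\]
and $\Psi_0(t)=\hat\Psi_0(t)=(1,t)^\T$. Stack the blocks $0,\ldots,p$ into vectors $\Psi(t)$ and $\hat\Psi(t)$. For $\lambda>0$, the estimate $\hat\theta_j$ is any minimizer of
\begin{equation}\label{eq:grade}
\mathcal L_j(\theta)=\frac1{2n}\sum_{i=1}^n\big\{Y_{ij}-\hat\Psi(t_i)^\T\theta\big\}^2
+\lambda\sum_{k=1}^p\Big[\frac1n\sum_{i=1}^n\big\{\hat\Psi_k(t_i)^\T\theta_k\big\}^2\Big]^{1/2},
\end{equation}
and $\hat S_j=\{k\ge1:\hat\theta_{jk}\ne0\}$. A minimizer exists because $\mathcal L_j$ is a continuous, coercive function of the fitted values of the $p+1$ blocks.

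If $X_j^*(0)$ is known, one may subtract it from $Y_{ij}$ in \eqref{eq:grade} and take $\Psi_0(t)=\hat\Psi_0(t)=t$. This version without an intercept, with $X_j^*(0)=0$, is the one analyzed by \citet{chen2017}. We treat both versions at once, always with the same $\Psi_0$ in the estimator and in the assumptions.

The idea of the proof is to project the fitted values onto the span of the regressors in $S_j^0$. By Pythagoras' theorem this cannot increase the loss, apart from a small linear error term. If the fit uses a false regulator, the penalty falls by more than that error, so the fit was not optimal. To quantify the fall we bound the active part of an arbitrary vector in terms of its inactive part and its normal equations; this is inequality \eqref{eq:key}. The same inequality, applied to the estimation error, then shows that no true regulator is lost.

\section{THEORETICAL PROPERTIES}\label{sec:theory}

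Let $G=\int_0^1\Psi(t)\Psi(t)^\T dt$. The assumptions are those of \citet{chen2017}, reduced to the parts that we use.

\begin{assumption}\label{as:noise}
The $\epsilon_{ij}$ are independent $N(0,\sigma^2)$ variables.
\end{assumption}

\begin{assumption}\label{as:smooth}
For some $\beta_1\ge3$, each $X_j^*$ has $\ell$ derivatives, and
$|(X_j^*)^{(\ell)}(t)-(X_j^*)^{(\ell)}(u)|\le L_1|t-u|^{\beta_1-\ell}$ on $[0,1]$.
\end{assumption}

\begin{assumption}\label{as:add}
Equation \eqref{eq:ode} holds, and $\vertiii{f_{jk}^*(X_k^*)}\le F$ for all $j,k$.
\end{assumption}

\citet{chen2017} place the $f_{jk}^*$ in a Sobolev class of order $\beta_2$. Their proof uses this through the boundedness of the $f_{jk}^*$, which we have recorded as $F$, and through the approximation bound in Assumption~\ref{as:basis}.

\begin{assumption}\label{as:eigen}
For every $j$, the eigenvalues of $G_{S_j^0S_j^0}$ lie in $[C_{\min},C_{\max}]$, where $C_{\min}>0$, and $\Lambda_{\min}(G_{kk})\ge C_{\min}$ for $k\notin S_j^0$.
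\end{assumption}

\begin{assumption}\label{as:irrep}
For every $j$ and every $k\notin S_j^0$, $\big\|G_{kS_j^0}G_{S_j^0S_j^0}^{-1}\big\|_2\le\xi$.
\end{assumption}

\begin{assumption}\label{as:signal}
With $f_{\min}=\min\{\vertiii{f_{jk}^*(X_k^*)}:1\le j\le p,\ k\in S_j\}$,
\[
f_{\min}>\lambda\frac{4\sqrt{2sC_{\max}}}{C_{\min}},\qquad
\xi<\frac14\sqrt{\frac{C_{\min}}{sC_{\max}}}.
\]
\end{assumption}

The last two assumptions concern the kernel and the basis.

\begin{assumption}\label{as:kernel}
The kernel vanishes outside $[-1,1]$, $|K|\le K_{\max}$, and $\Lambda_{\min}(H_t)\ge\lambda_0>0$ for all $t\in[0,1]$.
\end{assumption}

\begin{assumption}\label{as:basis}
We have $|\psi_m|\le B$ and $|\psi_m'|\le D$. For each $k$, the functions $\psi_1(X_k^*),\ldots,\psi_M(X_k^*)$ are orthonormal in $L^2[0,1]$. For $k\in S_j$ there is $\theta_{jk}^*\in\mathbb R^M$ such that $\delta_{jk}=f_{jk}^*(X_k^*)-\psi(X_k^*)^\T\theta_{jk}^*$ satisfies $\vertiii{\delta_{jk}}^2\le QM^{-2\beta_2}$, where $\beta_2\ge3$.
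\end{assumption}

All sources of error are measured by a single number $\rho$, defined by
\begin{equation}\label{eq:rho}
\rho=\sqrt Q\,M^{-\beta_2}+(B+D)\sqrt M\,\Delta,\qquad
\Delta=h^{\beta_1}+\Big\{\frac{\log(np)}{nh}\Big\}^{1/2}.
\end{equation}

\begin{theorem}\label{thm:finite}
There is a constant $C_\star$, depending only on $\sigma,L_1,F,K_{\max}$, and $\lambda_0$, with the following property. If Assumptions~\ref{as:noise}--\ref{as:basis} hold, $1/n\le h\le1$, and
\begin{equation}\label{eq:lambda}
\lambda\sqrt{C_{\min}}\ge C_\star s\rho,
\end{equation}
then, with probability at least $1-5/n$, we have $\hat S_j=S_j$ for every $j$ and every minimizer of \eqref{eq:grade}.
\end{theorem}

Substituting the tuning parameters of \citet{chen2017} gives their theorem.

\begin{theorem}\label{thm:main}
Let $0<\alpha<1$ and $\gamma>0$, and take
\[
h\asymp n^{\frac{\alpha-1}{2\beta_1+1}},\qquad
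M\asymp n^{\frac{2\beta_1(1-\alpha)}{(2\beta_1+1)(2\beta_2+1)}},\qquad
\lambda\asymp n^{-\frac{\beta_1(2\beta_2-1)(1-\alpha)}{(2\beta_1+1)(2\beta_2+1)}+2\gamma}.
\]
Suppose that Assumptions~\ref{as:noise}--\ref{as:basis} hold for all large $n$, with $\sigma,\beta_1,\beta_2,L_1,F,K_{\max},\lambda_0,Q$ fixed, and that $s=O(n^\gamma)$ and $\log p=O(n^\alpha)$. Suppose also that $B,D,C_{\min}$ are fixed or, more generally, that
\begin{equation}\label{eq:growth}
s(B+D)=o\big(n^{2\gamma}\sqrt{MC_{\min}}\big).
\end{equation}
Then, with probability tending to one, $\hat S_j=S_j$ for every $j$ and every minimizer of \eqref{eq:grade}.
\end{theorem}

The original dimension condition, $pn\exp(-C_4n^\alpha/\sigma^2)=o(1)$, implies $\log p=O(n^\alpha)$ whatever the value of $C_4$. The original upper bound on $\gamma$ does not have to be imposed separately. Two further features of the original statement call for comment.

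\begin{remark}\label{rem:cmin}
The eigenvalue bound $C_{\min}$ cannot in fact stay fixed. For $k\ge1$, the coordinates of $\Psi_k(t)$ are the inner products of the indicator of $[0,t]$ with an orthonormal system. Bessel's inequality therefore gives
\begin{equation}\label{eq:bessel}
\|\Psi_k(t)\|_2^2\le t,
\end{equation}
and hence $MC_{\min}\le\operatorname{tr}G_{kk}\le1/2$. If $C_{\min}$ is read as independent of $n$, the original hypotheses thus fail for large $n$, and the statement holds vacuously. Our proof does not use this contradiction. It tracks the dependence on $B,D,C_{\min}$, and $C_{\max}$, and Proposition~\ref{prop:examples}(i) shows that the resulting condition \eqref{eq:growth} can be met.
\end{remark}

\begin{remark}\label{rem:intercept}
\citet{chen2017} define GRADE with an intercept, state their assumptions with $\Psi_0(t)=t$, and omit the intercept in the proof. One might therefore ask about fitting an intercept while leaving it out of the assumptions. With $C_{\min}$ fixed, that statement is true for the trivial reason in Remark~\ref{rem:cmin}. Under \eqref{eq:growth} it is false, by Proposition~\ref{prop:examples}(ii). This is why we use the same $\Psi_0$ in both places.
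\end{remark}

\begin{proposition}\label{prop:examples}
For each of the following statements, there are a smooth system with $p=2$ and $s=1$, a basis, and tuning parameters for which it holds.
\begin{itemize}
\item[(i)] The hypotheses of Theorem~\ref{thm:main}, in the form \eqref{eq:growth}, are satisfied for both choices of $\Psi_0$.
\item[(ii)] They are satisfied for $\Psi_0(t)=t$, but GRADE with an intercept recovers the network with probability tending to zero.
\end{itemize}
\end{proposition}

\section{DISCUSSION}\label{sec:discussion}

The new proof needs no restricted estimator, dual certificate, or uniqueness argument. It never inverts a sample Gram matrix, and it uses Assumption~\ref{as:irrep} directly in its population form. Smoothing and discretization are handled by one pointwise estimate, and the probabilistic input is the identity $\mathbb E\exp(Z^2/4)=\sqrt2$ for a standard normal $Z$.

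The argument also avoids two steps of the original that need further justification. There, a tail bound at a single time point is used to control an integral over time, and $\hat\Psi_k$ is treated as fixed in a sum against $\epsilon_{1j},\ldots,\epsilon_{nj}$, although it depends on these errors when $k=j$. Equations \eqref{eq:jensen} and \eqref{eq:parts} below replace these steps.

Assumptions~\ref{as:irrep} and \ref{as:signal} remain strong, especially in view of Remark~\ref{rem:cmin}. We have not addressed whether they can be relaxed, or how the tuning parameters should be chosen from data.

\appendix

\section{PROOFS}\label{app:proofs}

\subsection{Outline}

Complete the vector $\theta_j^*$ by setting $\theta_{jk}^*=0$ for $k\notin S_j^0$ and $\theta_{j0}^*=(X_j^*(0),\mu_j)^\T$, or $\theta_{j0}^*=\mu_j$ if there is no intercept. In either version, integrating \eqref{eq:ode} shows that the $i$th residual in \eqref{eq:grade} at $\theta=\theta_j^*$ is
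\begin{equation}\label{eq:resid}
r_{ij}=\epsilon_{ij}+\sum_{k\in S_j}\Big[\int_0^{t_i}\delta_{jk}(u)\,du
+\big\{\Psi_k(t_i)-\hat\Psi_k(t_i)\big\}^\T\theta_{jk}^*\Big].
\end{equation}
Define $\hat G=n^{-1}\sum_i\hat\Psi(t_i)\hat\Psi(t_i)^\T$ and $R_j=n^{-1}\sum_ir_{ij}\hat\Psi(t_i)$, and let
\[
\tau=\max_{0\le k,l\le p}\|\hat G_{kl}-G_{kl}\|_2,\qquad
\eta=\max_{1\le j\le p,\ 0\le k\le p}\|R_{jk}\|_2 .
\]
Lemma~\ref{lem:det} locates the minimizers when $\tau$ and $\eta$ are small, and Lemma~\ref{lem:prob} shows that they are small. Throughout, $a=\sqrt{C_{\min}}$ and $b=\sqrt{C_{\max}}$. We have $a\le b$, and also $a\le1$ because $\int_0^1t^2dt$ is a diagonal entry of $G_{00}$.

\subsection{The group lasso with a perturbed design}

\begin{lemma}\label{lem:det}
Suppose that Assumptions~\ref{as:eigen}--\ref{as:signal} hold, $\tau\le a^3/(12sb)$, and $\eta\le\lambda a/6$. Then every minimizer of \eqref{eq:grade} satisfies $\hat S_j\subseteq S_j$ and $\|\hat\theta_j-\theta_j^*\|_2\le2\lambda b\sqrt s/a^2$.
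\end{lemma}

\begin{proof}
Fix $j$ and suppress it. Write $A=S^0$ and let $N$ be its complement, so that $|A|\le2s$. Up to an additive constant,
\begin{equation}\label{eq:quad}
\mathcal L(\theta)=\tfrac12(\theta-\theta^*)^\T\hat G(\theta-\theta^*)-R^\T(\theta-\theta^*)+\lambda\sum_{k=1}^pP_k(\theta_k),
\end{equation}
where $P_k(x)=(x^\T\hat G_{kk}x)^{1/2}$ is a seminorm. Since $\tau\le a^2/12$, Assumption~\ref{as:eigen} gives
\begin{equation}\label{eq:pen}
P_k(x)\le1.1\,b\|x\|_2\quad(k\in S),\qquad P_k(x)\ge0.9\,a\|x\|_2\quad(k\in N).
\end{equation}

\emph{The key inequality.} Every vector $v$ satisfies the identity
\[
v_A=-G_{AA}^{-1}G_{AN}v_N+G_{AA}^{-1}(\hat Gv)_A+G_{AA}^{-1}\{(G-\hat G)v\}_A .
\]
By Assumptions~\ref{as:irrep} and \ref{as:signal}, the first term has norm at most $a\|v_N\|_{2,1}/(4b\sqrt s)$. The second has norm at most $\|(\hat Gv)_A\|_2/a^2$. The third has norm at most
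\[
\frac{\sqrt{2s}\,\tau}{a^2}\big(\sqrt{2s}\,\|v_A\|_2+\|v_N\|_{2,1}\big)
\le\frac16\|v_A\|_2+\frac{a}{6b\sqrt s}\|v_N\|_{2,1}.
\]
Adding these bounds and rearranging, we obtain
\begin{equation}\label{eq:key}
\|v_A\|_2\le\frac{a}{2b\sqrt s}\|v_N\|_{2,1}+\frac{6}{5a^2}\|(\hat Gv)_A\|_2 .
\end{equation}

\emph{First application: $(\hat Gv)_A=0$.} Regress the fitted values $\hat\Psi(t_i)^\T\hat\theta$ on $\hat\Psi_A(t_i)$ by least squares. Let $\tilde\theta$ be any resulting coefficient vector, extended by zero on $N$, and put $v=\hat\theta-\tilde\theta$ and $\nu=\|v_N\|_{2,1}=\|\hat\theta_N\|_{2,1}$. The normal equations say that $(\hat Gv)_A=0$. Thus \eqref{eq:key} and the Cauchy--Schwarz inequality give
\[
\|v_S\|_{2,1}\le a\nu/(2b),\qquad\|v\|_{2,1}\le2\nu .
\]
Moreover $(\tilde\theta-\theta^*)^\T\hat Gv=0$, because $\tilde\theta-\theta^*$ is supported on $A$. By \eqref{eq:quad}, the triangle inequality, and \eqref{eq:pen},
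\begin{align*}
0\ge\mathcal L(\hat\theta)-\mathcal L(\tilde\theta)
&\ge\tfrac12v^\T\hat Gv-R^\T v+\lambda\sum_{k\in N}P_k(v_k)-\lambda\sum_{k\in S}P_k(v_k)\\
&\ge\lambda a\nu\big(0-\tfrac13+0.9-0.55\big)=\lambda a\nu/60 .
\end{align*}
Hence $\nu=0$, that is, $\hat S\subseteq S$.

\emph{Second application: $v_N=0$.} Now put $v=\hat\theta-\theta^*$, which we have just shown to vanish on $N$. The smooth part of \eqref{eq:quad} has gradient $\hat Gv-R$ at $\hat\theta$. By \eqref{eq:pen}, the penalty term is Lipschitz in $\theta_A$ with constant $1.1\lambda b\sqrt s$. It follows that $\|(\hat Gv-R)_A\|_2\le1.1\lambda b\sqrt s$, since otherwise a short step in the direction $-(\hat Gv-R)_A$ would decrease $\mathcal L$. Also $\|R_A\|_2\le\sqrt{2s}\,\eta\le0.4\lambda b\sqrt s$. So $\|(\hat Gv)_A\|_2\le1.5\lambda b\sqrt s$, and \eqref{eq:key} gives $\|v\|_2\le1.8\lambda b\sqrt s/a^2$.
\end{proof}

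\subsection{The size of the perturbation}

We write $x\lesssim y$ if $x\le Cy$ for a constant $C$ that depends only on $\sigma,L_1,F,K_{\max}$, and $\lambda_0$.

\begin{lemma}\label{lem:prob}
Suppose that Assumptions~\ref{as:noise}--\ref{as:add}, \ref{as:kernel}, and \ref{as:basis} hold, $1/n\le h\le1$, and $\rho\le1$. Then, with probability at least $1-5/n$, we have $\tau\lesssim\rho$ and $\eta\lesssim s\rho$.
\end{lemma}

\begin{proof}
\emph{The event.} Let $Z$ be a centered Gaussian process on $[0,1]$ with variance at most $V$ at every point. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\mathbb E\exp\big\{\vertiii{Z}^2/(4V)\big\}\le\int_0^1\mathbb E\exp\big\{Z(u)^2/(4V)\big\}\,du\le\sqrt2 .
\end{equation}
By Markov's inequality, $\vertiii{Z}^2\le4V\log(np)$ except with probability at most $\sqrt2/(np)$.

The weights \eqref{eq:weights} satisfy $|W_i(t)|\lesssim1/(nh)$, and they vanish unless $|t_i-t|\le h$, which leaves at most $3nh$ indices. They reproduce polynomials of degree $\ell$, since $\sum_iW_i(t)U(z_i)^\T=U(0)^\T$. Consequently $\operatorname{var}\hat X_j(t)\lesssim1/(nh)$, and Taylor's theorem gives $|\mathbb E\hat X_j(t)-X_j^*(t)|\le L_1h^{\beta_1}\sum_i|W_i(t)|\lesssim h^{\beta_1}$.

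Let $T_j(u)=n^{-1}\sum_{i:\,t_i\ge u}\epsilon_{ij}$, which has variance at most $\sigma^2/n$. For each $j$, apply the tail bound to $\hat X_j-\mathbb E\hat X_j$, to $T_j$, and to the constant process $T_j(0)$. With probability at least $1-3\sqrt2/n\ge1-5/n$,
\begin{equation}\label{eq:event}
\vertiii{\hat X_j-X_j^*}+\vertiii{T_j}+|T_j(0)|\lesssim\Delta\qquad\text{for all }j.
\end{equation}
The rest of the proof is deterministic on this event. We use that $1/n\lesssim\Delta$, and that $B\ge1$ by orthonormality.

\emph{The bound on $\tau$.} The interval $I_i=[(i-1)/n,i/n]$ contains $t_i$. For $t\in I_i$ and $k\ge1$,
\begin{equation}\label{eq:design}
\|\hat\Psi_k(t_i)-\Psi_k(t)\|_2\le\sqrt M\big(D\vertiii{\hat X_k-X_k^*}+B/n\big)\lesssim\rho .
\end{equation}
For $k=0$ the left side is at most $1/n\lesssim\rho$. By Bessel's inequality \eqref{eq:bessel} and the form of $\Psi_0$, we have $\|\Psi_k(t)\|_2\le\sqrt2$ for all $k$, and hence $\|\hat\Psi_k(t_i)\|_2\lesssim1$. Each integrand in
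\[
\hat G_{kl}-G_{kl}=\sum_{i=1}^n\int_{I_i}\big\{\hat\Psi_k(t_i)\hat\Psi_l(t_i)^\T-\Psi_k(t)\Psi_l(t)^\T\big\}\,dt
\]
therefore has norm $\lesssim\rho$, and so $\tau\lesssim\rho$.

\emph{The bound on $\eta$.} For $k\in S_j$, orthonormality and the triangle inequality give
\begin{equation}\label{eq:coef}
\Big|\,\|\theta_{jk}^*\|_2-\vertiii{f_{jk}^*(X_k^*)}\,\Big|\le\vertiii{\delta_{jk}}\le\rho .
\end{equation}
In particular $\|\theta_{jk}^*\|_2\le F+1$, so \eqref{eq:resid} and \eqref{eq:design} yield $|r_{ij}-\epsilon_{ij}|\lesssim s\rho$. Since $\|\hat\Psi_k(t_i)\|_2\lesssim1$, these differences contribute $\lesssim s\rho$ to $\|R_{jk}\|_2$. For the remaining part of $R_{jk}$, write $\hat\Psi_k(t_i)=\hat\Psi_k(0)+\int_0^{t_i}\hat\Psi_k'(u)\,du$ and exchange the sum with the integral:
\begin{equation}\label{eq:parts}
\frac1n\sum_{i=1}^n\epsilon_{ij}\hat\Psi_k(t_i)=\hat\Psi_k(0)T_j(0)+\int_0^1\hat\Psi_k'(u)T_j(u)\,du .
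\end{equation}
This holds however $\hat\Psi_k$ depends on the errors. For every $k\ge0$, its norm is at most $|T_j(0)|+B\sqrt M\vertiii{T_j}$, which is $\lesssim\rho$ by \eqref{eq:event}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

Since $f_{\min}\le F$, Assumption~\ref{as:signal} implies $\lambda\le Fa^2/b$. Together with \eqref{eq:lambda}, this gives
\[
C_\star s\rho\le\lambda a\le Fa^3/b\le F .
\]
If $C_\star$ is large enough, then $\rho\le\min(1,\lambda)$, and the bounds of Lemma~\ref{lem:prob} imply the hypotheses of Lemma~\ref{lem:det}. With probability at least $1-5/n$, we thus have $\hat S_j\subseteq S_j$ for all $j$. On the same event, for $k\in S_j$,
\[
\|\hat\theta_{jk}\|_2\ge f_{\min}-\rho-\frac{2\lambda b\sqrt s}{a^2}
\ge f_{\min}-\frac{3\lambda b\sqrt s}{a^2}>0 .
\]
The first inequality uses \eqref{eq:coef} and Lemma~\ref{lem:det}, the second uses $\rho\le\lambda$ and $b\ge a^2$, and the third follows from Assumption~\ref{as:signal}. Hence $\hat S_j=S_j$. \qed

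\subsection{Proof of Theorem~\ref{thm:main}}

Let $d_n=n^{-\beta_1(1-\alpha)/(2\beta_1+1)}$. Since $\log(np)=O(n^\alpha)$, the tuning parameters satisfy
\[
\Delta=O(d_n),\qquad M^{-\beta_2}\asymp\sqrt M\,d_n,\qquad\lambda\asymp n^{2\gamma}Md_n .
\]
Thus $\rho=O\{(B+D)\sqrt M\,d_n\}$, and
\[
\frac{s\rho}{\lambda\sqrt{C_{\min}}}=O\Big\{\frac{s(B+D)}{n^{2\gamma}\sqrt{MC_{\min}}}\Big\}.
\]
This tends to zero under \eqref{eq:growth}, which is automatic when $B,D,C_{\min}$ are fixed and $s=O(n^\gamma)$. Also $1/n\le h\le1$ for large $n$. Theorem~\ref{thm:finite} therefore applies for all large $n$. \qed

\medskip
With $d_n=n^{\alpha/2-\beta_1/(2\beta_1+1)}$, the same lines cover the tuning parameters in Proposition~1 of \citet{chen2017}, where $h\asymp n^{-1/(2\beta_1+1)}$.

\section{DETAILS OF THE EXAMPLES}\label{app:examples}

We now prove Proposition~\ref{prop:examples}. The examples are artificial, and serve only to test the hypotheses. Inner products are taken in $L^2[0,1]$.

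\emph{Construction.} Let $\phi_q(t)=\cos2\pi qt-\cos2\pi(q+1)t$ for integers $q\ge1$. These functions have norm one, vanish at $0$, and are orthogonal to $1$ and $t$. Let $e_1,e_2$ be orthonormal trigonometric polynomials of period one and degree at most $q_0$ that vanish at $0$ and are orthogonal to $t$. For $k=1,2$, let $g_{k1}$ be a positive multiple of $e_k$, and for $m\ge2$ let $g_{km}$ be a positive multiple of $\phi_{q_0+4m+2k}$. Scale them so that $\vertiii{g_{km}'}=1$. Then $t$ and all the $g_{km}$ are mutually orthogonal, $\vertiii{g_{km}}\asymp1/m$, and for each $k$ the derivatives $g_{km}'$ are orthonormal.

Fix $c>\max|g_{11}'|$ and set $X_j^*(t)=c(2j+t)+g_{11}(t)$ for $j=1,2$. These trajectories have positive derivatives and disjoint ranges. Define $\psi_m=g_{km}'\circ(X_k^*)^{-1}$ near the range of $X_k^*$, and extend it to $\mathbb R$ with fixed smooth cutoffs. Then the $m$th coordinate of $\Psi_k$ is $g_{km}$, and $(X_j^*)'=c+\psi_1(X_1^*)$. Hence $S_1=S_2=\{1\}$, and for $\Psi_0(t)=t$ we may take
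\[
f_{\min}=F=1,\quad Q=\xi=0,\quad B=O(1),\quad D=O(M),\quad C_{\max}\asymp1,\quad C_{\min}\asymp M^{-2}.
\]
Use standard normal errors and the uniform kernel, which satisfies Assumption~\ref{as:kernel} for large $n$ when $h\to0$ and $nh\to\infty$ \citep[Section~1.6]{tsybakov2009}. Take $\beta_1=3$, $\beta_2=5$, and any $\alpha\in(0,1)$, and choose $\gamma$ so that $n^\gamma\asymp M$. Then $\lambda\asymp M^{-5/2}$ and $\rho=O(M^{-4})$. Assumption~\ref{as:signal} holds for large $n$ because $\lambda/C_{\min}\to0$, and \eqref{eq:growth} holds because $M=o(M^{3/2})$.

\emph{Part (i).} Take $e_1=\phi_1$ and $e_2=\phi_3$. Every $g_{km}$ is then orthogonal to $1$ as well, so the same bounds hold for $\Psi_0(t)=(1,t)^\T$.

\emph{Part (ii).} The function $e_0(t)=2-3t$ has norm one and is orthogonal to $t$. Put $\kappa_k=\langle e_k,e_0\rangle$. The trigonometric polynomials that vanish at $0$ and are orthogonal to $t$ are dense in the orthogonal complement of $t$. Since $0.9^2+0.4^2<1$, approximation and Gram--Schmidt orthonormalization let us choose $e_1,e_2$ with $(\kappa_1,\kappa_2)$ so close to $(0.9,0.4)$ that $\kappa_1\kappa_2>1-\kappa_1^2>0$.

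Fit GRADE with $\Psi_0(t)=(1,t)^\T$. Lemma~\ref{lem:prob} does not involve Assumptions~\ref{as:eigen}--\ref{as:signal}, so $\tau+\eta=O(M^{-4})$ with probability tending to one. Suppose that for infinitely many $n$ some outcome in this event has a minimizer with $\hat S_1=\{1\}$. Put $A=\{0,1\}$ and $v=\hat\theta_1-\theta_1^*$, which is supported on $A$. Optimality gives $\hat Gv-R_1+\lambda z=0$, where $z$ is a subgradient of $\sum_kP_k$ at $\hat\theta_1$, and $\|z\|_2=O(1)$. Since $\Lambda_{\min}(\hat G_{AA})\ge\Lambda_{\min}(G_{AA})-2\tau\asymp M^{-2}$, we get $\|v\|_2=O(\lambda M^2)=o(1)$. Thus $\tau\|v\|_2+\eta=o(\lambda)$, and
\[
z=\int_0^1\Psi(t)w(t)\,dt+o(1),\qquad\text{where }w=-\Psi^\T v/\lambda .
\]
Now $z_0=0$. The first coordinate of $z_1=\hat G_{11}\hat\theta_{11}/P_1(\hat\theta_{11})$ tends to $\vertiii{g_{11}}$, because $\theta_{11}^*$ is the first unit vector and $\|v\|_2\to0$. The first coordinate of $z_2$ is at most $\vertiii{g_{21}}+o(1)$ in absolute value. Therefore
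\[
\langle w,e_0\rangle\to0,\qquad\langle w,e_1\rangle\to1,\qquad|\langle w,e_2\rangle|\le1+o(1).
\]
As $v$ is supported on $A$, the function $w$ equals $xe_0+ye_1$ plus a function orthogonal to $e_0,e_1,e_2$. The first two relations read $x+\kappa_1y\to0$ and $\kappa_1x+y\to1$. They force $|\langle w,e_2\rangle|=\kappa_2|x|\to\kappa_1\kappa_2/(1-\kappa_1^2)>1$, which contradicts the third. \qed

\end{document}
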